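# Sparse Reinforcement Learning with Compatibility Condition on Optimal Policy: Minimax Rates without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the optimal action-value function $Q^*$ is an $s$-sparse linear function of $d$ features. Neither the transitions nor any other value function need be linear. Errors can then grow exponentially over the horizon $H$, even when the learner is given a policy that collects well-conditioned data. We show that a margin condition with any exponent $\alpha>0$ stops this growth, and we determine the exact cost. For every $\alpha\ge0$ and $H$, the minimax number of episodes needed to find an $\eta$-optimal policy is

$$
s^2\,\eta^{-\frac{2}{1+\alpha}}\max\Big\{1,\;s\,\eta^{\frac{\alpha}{1+\alpha}}\Big\}^{\gamma},
\qquad \gamma=\sum_{i=1}^{H-1}\Big(\frac{2}{2+\alpha}\Big)^{i},
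$$

up to a factor $\log d$ and constants depending on $(\alpha,H)$. If $\alpha>0$ and the features of the optimal policy also satisfy the compatibility condition, a polynomial-time Lasso algorithm has regret $\tilde{\mathcal O}(s^{2+2/\alpha}+s^{1+\alpha}T^{(1-\alpha)/2})$ over $T$ episodes. This is poly-logarithmic in $d$ and $T$ for $\alpha\ge1$. Both terms are necessary, even with two actions. Finally, the exploratory policy can be replaced by any initial policy with suboptimality of order $s^{-1-1/\alpha}$, and this threshold is sharp up to powers of $H$.

## 1 Introduction

A central goal of the Lasso bandit literature is to find weak conditions under which regret is poly-logarithmic in both the dimension $d$ and the number of rounds $T$. Lee, Hwang and Oh (2025) showed that two conditions suffice: an $\alpha$-margin condition, and the compatibility condition on the features of the optimal arm. Their proof uses a cycle. An accurate estimate mostly selects optimal arms, and data from optimal arms improve the estimate. They start the cycle with about $s^{2+2/\alpha}$ rounds of forced sampling.

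In reinforcement learning (RL), the counterpart of a sparse linear reward is a sparse linear $Q^*$. This assumption is much harder to use, because $Q^*$ cannot be sampled without acting optimally afterwards. Mistakes at later steps bias the regression at earlier steps, and each regression can magnify the bias. The result is exponential hardness, even with a simulator (Weisz et al., 2021). Known efficient algorithms for sparse RL therefore assume that the transitions are linear too. This gives Bellman completeness, meaning that Bellman backups remain linear.

**Question:** *Can margin and compatibility conditions give $\mathcal O(\mathrm{poly}\log dT)$ regret when only $Q^*$ is sparse and linear? If so, what is the exact price of starting the cycle?*

We answer both parts. In a bandit, the margin condition improves the rate of a problem that is already tractable. Here it decides whether the problem is tractable, and its exponent sets the degree of the polynomial. Our contributions are the following.

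- **The minimax sample complexity.** Given a forced-sampling policy with compatible features, we determine the dependence on sparsity and accuracy for every margin exponent and every horizon (Theorem 1). At constant accuracy it is $s^{H+1}$ without a margin. With a margin it increases with $H$ toward $s^{2+2/\alpha}$.

- **Poly-logarithmic regret without completeness.** Under the compatibility condition on the optimal policy, we obtain in RL the dependence on $s$, $d$ and $T$ that Lee et al. obtained for bandits (Theorem 2). The bound is polynomial in $H$ and does not involve the number of actions. To our knowledge, it is the first $\mathrm{poly}\log dT$ regret bound for stochastic RL in which $Q^*$ is the only linear object.

- **A matching regret lower bound.** The term $s^{2+2/\alpha}$ is an information-theoretic limit in RL. This holds with two actions, known transitions, and well-conditioned features under every policy (Theorem 3).

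- **A sharp threshold for warm starts.** Suppose margin and compatibility hold only along the optimal policy. An initial policy with suboptimality below about $s^{-1-1/\alpha}$ starts the cycle. Slightly above this level, regret can stay linear for exponentially many episodes (Theorem 4).

### 1.1 Related Literature

**Table 1.** Comparison with earlier guarantees. Logarithms and powers of $H$ are omitted.

| Paper | What is linear | Access or coverage | Gap or margin | Guarantee |
|---|---|---|---|---|
| Lee et al. (2025) | Rewards, sparse, $H=1$ | Optimal arm | $\alpha>0$ | Regret $s^{2+2/\alpha}+s^{1+\alpha}T^{(1-\alpha)/2}$ |
| Hao et al. (2021) | Transitions, sparse | Given policy | None | Regret $s^{2/3}T^{2/3}$ |
| Papini et al. (2021) | Bellman backups | Optimal policy | Minimum gap | Regret $\mathrm{poly}(d)$ |
| Du et al. (2020) | $Q^*$ | Simulator | Minimum gap | $\mathrm{poly}(d)$ samples |
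| Wang et al. (2021) | $Q^*$ | Moment condition on all policies | Minimum gap | $\mathrm{poly}(d)$ samples |
| Weisz et al. (2021) | $Q^*$ | Simulator | None | $d^{H+1}$ samples, exponential lower bound |
| **Theorem 1** | $Q^*$, sparse | Given policy | $\alpha\ge0$ | $s^{2+\gamma}$ episodes at constant accuracy, tight |
| **Theorems 2, 3** | $Q^*$, sparse | Given policy and optimal policy | $\alpha>0$ | Regret $s^{2+2/\alpha}+s^{1+\alpha}T^{(1-\alpha)/2}$, tight |

**Sparse RL.** Hao et al. (2021), Kim et al. (2024) and Golowich et al. (2024) assume sparse linear transitions. Hao et al. also show that an exploratory policy can be hard to find when informative states lie behind one unknown action. We use that device in Theorem 4(b). Diversity of the optimal features goes back to Hao et al. (2020) for bandits and Papini et al. (2021) for RL.

**Linear $Q^*$.** Backward regression on greedy rollouts appears in Du et al. (2019, 2020) and Wang et al. (2021), and is related to the policy search of Bagnell et al. (2003). The analyses for linear $Q^*$ use a minimum gap. Weisz et al. (2021) show that without a gap the problem is exponentially hard. Our results describe the range between these two cases in the sparse model.

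**Second-order errors.** It is known that a margin turns a pointwise error $\varepsilon$ into a loss of order $\varepsilon^{1+\alpha}$ (Farahmand, 2011; Hu et al., 2021). Those works use this fact to sharpen the guarantee of an estimator that already converges. We feed the loss back into the regression, where it is the reason for convergence. Related second-order effects appear in the view of policy iteration as Newton's method (Puterman and Brumelle, 1979) and in KL-regularized RL (Foster et al., 2025).

**Lower bounds.** Our construction uses values that shrink over the horizon (Weisz et al., 2021), a tree with a hidden leaf (Krishnamurthy et al., 2016), and the second-moment method for sparse detection (Ingster et al., 2010). The new element is a rare type of state that supplies coverage in exactly the hidden directions. Its probability ties the amplification at each step to the margin.

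## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. For $S\subseteq[d]$, the vector $\mathbf 1_S$ is the indicator of $S$, and $v_S$ is $v$ with the entries outside $S$ set to zero. The compatibility constant of a matrix $M$ is

$$
\phi^2(M,S)=\inf\Big\{\frac{|S|\,v^\top Mv}{\|v_S\|_1^2}:\ \|v_{S^c}\|_1\le3\|v_S\|_1\ne0\Big\}.
$$

If $M\succeq cI$ with $c\ge0$, then $\phi^2(M,S)\ge c$. For fixed $\alpha>0$, $\tilde{\mathcal O}$ hides a polynomial in $H$, in logarithms, and in the constants $\sigma,1/\Delta_*,1/\phi_0,1/\phi_*$ defined below. Its degree may depend on $\alpha$.

**Problem Setting.** An episode of the Markov decision process (MDP) has $H$ steps, with disjoint state spaces $\mathcal X_1,\dots,\mathcal X_H$. The first state is drawn from a fixed distribution. At step $h$ the learner sees $x_h$, picks one of at most $K$ available actions $a_h$, and observes a random reward $r_h$ and the next state. It knows a feature map $\psi(x,a)\in\mathbb R^d$.

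Let $Q^*$ and $V^*$ be the optimal value functions, and fix a deterministic optimal policy $\pi^*$. Let $\mathrm{Sub}(\pi)$ be the expected total reward of $\pi^*$ minus that of $\pi$. Telescoping the Bellman equation gives

$$
\mathrm{Sub}(\pi)=\mathbb E^\pi\sum_{h=1}^H\big(V^*(x_h)-Q^*(x_h,a_h)\big).\tag{1}
$$

A learner that plays $\pi_t$ in episode $t$ has regret $R(T)=\sum_{t\le T}\mathrm{Sub}(\pi_t)$. We also use:

- the gap $\Delta(x)=V^*(x)-\max_{a\ne\pi^*(x)}Q^*(x,a)$, which is $\infty$ if $x$ has one action;
- the return $Y_h=\sum_{k\ge h}r_k$;
- the Gram matrix $\Sigma_h^\pi=\mathbb E^\pi[\psi(x_h,a_h)\psi(x_h,a_h)^\top]$;
- the policy $\pi\circ_h\pi'$, which follows $\pi$ at steps $1,\dots,h$ and $\pi'$ afterwards.

### 2.1 Assumptions

The learner is given a Markov policy $\mu$ for forced sampling.

**Assumption 1 (Sparse realizability and boundedness).** All features satisfy $\|\psi(x,a)\|_\infty\le1$. For each $h$ there is a vector $\beta_h^*$, supported in a set $S_h$ of size $s$, with $\|\beta_h^*\|_1\le1$ and $Q^*(x,a)=\psi(x,a)^\top\beta_h^*$ on $\mathcal X_h$. Under every Markov policy, the centered law of $Y_h$ given $(x_h,a_h)$ is $\sigma$-sub-Gaussian, where $\sigma\ge1$.

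**Assumption 2 ($\alpha$-margin condition).** There is $\Delta_*\in(0,1]$ such that, for $h=0,\dots,H-1$ and all $u>0$,

$$
\mathbb P^{\mu\circ_h\pi^*}\Big(\min_{k>h}\Delta(x_k)\le u\Big)\le(u/\Delta_*)^\alpha .
$$

**Assumption 3 (Compatibility on the forced-sampling policy).** There is $\phi_0\in(0,1]$ with $\phi^2(\Sigma_h^\mu,S_h)\ge\phi_0^2$ for all $h$.

**Assumption 4 (Compatibility on the optimal policy).** There is $\phi_*\in(0,1]$ with $\phi^2(\Sigma_h^{\pi^*},S_h)\ge\phi_*^2$ for all $h$.

**Discussion of assumptions.** For $H=1$, Assumptions 1, 2 and 4 are those of Lee et al. (2025), after rescaling. Assumption 3 then follows from Assumption 4 for uniform $\mu$, with $\phi_0^2=\phi_*^2/K$. In RL, uniform play can lose a factor $K^H$. We therefore take $\mu$ as given, as Hao et al. (2021) do. Theorem 4(b) shows that some such input is necessary.

Assumption 2 is vacuous for $\alpha=0$. For $\alpha>0$ it still allows arbitrarily small gaps, and it concerns only $H$ fixed policies. Its case $h=0$ involves $\pi^*$ alone. The policy $\mu$ need not visit the same states as $\pi^*$.

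## 3 Forced Sampling then Greedy Rollout Lasso

### 3.1 Algorithm: FS-RLasso

Given estimates $\hat\beta_h$, the greedy policy $\hat\pi$ maximizes $\psi(x,a)^\top\hat\beta_h$ at each $x\in\mathcal X_h$. For a failure probability $\delta\in(0,1)$, let $\ell=\log\big(5d^2H(2+\log T)/\delta\big)$ and define

$$
n(\varepsilon,\phi)=\Big\lceil\frac{2^{18}\sigma^2H^2s^2\ell}{\phi^4\varepsilon^2}\Big\rceil,
\qquad
\kappa(\phi)=\frac{2^{14}H^2s}{\phi^2}\Big(\frac{2}{\Delta_*}\Big)^{\alpha}.
$$

Put $\phi_1=\phi_*/\sqrt2$, $\kappa_0=\kappa(\phi_0)$ and $\kappa_1=\kappa(\phi_1)$. For a batch of $n$ episodes, let

$$
\mathrm{Fit}(h,\varepsilon,\phi)\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\big(Y_h^i-\psi(x_h^i,a_h^i)^\top\beta\big)^2+\frac{\phi^2\varepsilon}{48s}\|\beta\|_1 .
$$

> **Algorithm 1: FS-RLasso.** Input: the policy $\mu$ and an accuracy $\bar\varepsilon\in(0,1]$.
>
> *Forced sampling stage.* Set $\varepsilon_1=\bar\varepsilon$ and $\varepsilon_{h+1}=\min\{\varepsilon_h,(\varepsilon_h^2/\kappa_0)^{1/(2+\alpha)}\}$. For $h=H,\dots,1$:
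> 1. Play $\mu\circ_h\hat\pi$ for $n(\varepsilon_h,\phi_0)$ episodes.
> 2. On this batch, set $\hat\beta_h=\mathrm{Fit}(h,\varepsilon_h,\phi_0)$.
>
> *Greedy selection stage.* For epochs $m=1,2,\dots$:
> 1. Play $\hat\pi$ for $n(2^{-m}\bar\varepsilon,\phi_1)$ episodes.
> 2. On this batch, set $\hat\beta_h=\mathrm{Fit}(h,2^{-m}\bar\varepsilon,\phi_1)$ for every $h$.

The algorithm solves $\mathcal O(H\log T)$ Lasso problems. Apart from that, it only runs $\mu$ and computes greedy actions.

### 3.2 Sample Complexity and Regret Bounds of FS-RLasso

Define

$$
\gamma(\alpha,H)=\sum_{i=1}^{H-1}\Big(\frac2{2+\alpha}\Big)^i,
\qquad
\mathcal N(\eta)=s^2\eta^{-\frac2{1+\alpha}}\max\big\{1,s\eta^{\frac\alpha{1+\alpha}}\big\}^{\gamma(\alpha,H)}.
$$

Then $\gamma(0,H)=H-1$, and $\gamma(\alpha,H)$ increases to $2/\alpha$ when $\alpha>0$.

For minimax statements we fix the *standard constants* $\sigma=\sqrt2$, $\Delta_*=1$ and $\phi_0^2=\phi_*^2=1/8$. Consider all problems that satisfy Assumptions 1–3 with these constants. Let $N^*(\eta)$ be the least number of episodes after which some learner, on every such problem, returns a policy with $\mathrm{Sub}\le\eta$ with probability at least $3/4$.

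**Theorem 1 (Minimax sample complexity).** *For every $\alpha\ge0$ and $H\ge1$ there are $c,C>0$, depending only on $(\alpha,H)$, such that the following hold for all $s\ge1$ and $0<\eta\le c$.*

*(a) For all $K$ and $d$, $N^*(\eta)\le C\,\mathcal N(\eta)\log(2d)$. The forced sampling stage of Algorithm 1 attains this bound.*

*(b) If $K\ge C\,\mathcal N(\eta)$ and $d\ge Cs^2\mathcal N(\eta)$, then $N^*(\eta)\ge c\,\mathcal N(\eta)$.*

**Discussion of Theorem 1.** The rate changes at the critical accuracy $\eta_c=s^{-1-1/\alpha}$. Below $\eta_c$ it equals the one-step rate $s^2\eta^{-2/(1+\alpha)}$, so the horizon has no effect on the exponents.

Above $\eta_c$, each extra step raises the exponent of $s$ by a geometrically decreasing amount. For $\alpha=1$ and constant accuracy, the exponents for $H=1,2,3,\dots$ are $2,\ 8/3,\ 28/9,\dots$, with limit $4$. As $H$ grows, $\mathcal N(\eta)$ tends to $s^{2+2/\alpha}$ for every $\eta\ge\eta_c$. Constant accuracy then costs about as much as accuracy $\eta_c$.

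For $\alpha=0$ the rate is $s^{H+1}/\eta^2$. Thus the exponent $H+1$ in the upper bound of Weisz et al. (2021) is exact in the sparse model. For fixed $\alpha>0$, the constant in (a) is polynomial in $H$; see (4). Part (a) includes the dense case $s=d$.

**Theorem 2 (Regret bound of FS-RLasso).** *Suppose Assumptions 1–4 hold with $\alpha>0$. Run Algorithm 1 with $\bar\varepsilon=(4\kappa_1)^{-1/\alpha}$, and let $A=2^{24}\sigma^2H^2s^2\ell/\phi_*^4$. With probability at least $1-\delta$, $R(T)\le I_0+I_T$, where*

$$
I_0=\frac{2^{20}\sigma^2H^4s^2\ell}{\phi_0^4}\max\{\kappa_0,4\kappa_1\}^{2/\alpha},
$$

$$
I_T=2H\Big(\frac2{\Delta_*}\Big)^\alpha\cdot
\begin{cases}
\frac{2}{1-\alpha}A^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}&\alpha<1,\\[2pt]
A(1+\log T)&\alpha=1,\\[2pt]
\frac{\alpha+1}{\alpha-1}A&\alpha>1.
\end{cases}
$$

*In particular, $R(T)=\tilde{\mathcal O}\big(s^{2+2/\alpha}+s^{1+\alpha}T^{(1-\alpha)/2}\big)$.*

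**Theorem 3 (Regret lower bound).** *Let $\alpha>0$ and $s,T\ge1$, and put*

$$
H_0=\lceil\log_2 4T\rceil\Big(1+\Big\lceil\frac{\log\log3s}{\log(1+\alpha/2)}\Big\rceil\Big).
$$

*Let $H\ge H_0$ and $d\ge8Ts^2$. For every learner there is a problem with $K=2$, satisfying Assumptions 1–4 with the standard constants, on which*

$$
\mathbb E R(T)\ge c_\alpha H_0^{-(2+\alpha+2/\alpha)}\min\big\{T,\ s^{2+2/\alpha}+s^{1+\alpha}T^{\frac{1-\alpha}2}\big\}.
$$

*Here $c_\alpha>0$ depends only on $\alpha$.*

**Discussion of Theorems 2 and 3.** By (1), regret never exceeds $2HT$. The two theorems therefore determine the minimax regret up to logarithms and powers of $H$, once the horizon exceeds order $\log T\log\log s$.

In the instances behind Theorems 1(b) and 3, the transitions are known. Moreover, every policy satisfies the margin condition and has $\Sigma_h^\pi\succeq I/8$. So requiring well-conditioned features under more policies cannot remove the term $s^{2+2/\alpha}$.

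The last theorem imposes margin and compatibility conditions on the optimal policy only.

**Theorem 4 (Sharp threshold for warm starts).** *Let $\alpha>0$.*

*(a) Suppose Assumptions 1 and 4 hold, and Assumption 2 holds for $h=0$. Let $\mu$ be any Markov policy with*

$$
\mathrm{Sub}(\mu)\le\Delta_*\Big(\frac{\phi_*^2}{2^{17}H^2s}\Big)^{1+1/\alpha}.
$$

*Then the conclusion of Theorem 2 holds with $\phi_0=\phi_1$.*

*(b) Let $H$ be even, $s\ge8H^\alpha$, $d\ge s2^{H/2}$ and $\eta_1=\frac H2(8/s)^{1+1/\alpha}$. There is a family of two-action problems that satisfy Assumptions 1, 2 and 4 with the standard constants, and in which every policy has $\mathrm{Sub}\le\eta_1$. For each $T\le2^{H/2-1}$, every learner has $\mathbb ER(T)\ge\eta_1T/8$ on some member of the family.*

**Discussion of Theorem 4.** The same critical accuracy $s^{-1-1/\alpha}$ appears again. A policy below it generates all the data needed for further improvement. A policy above it, by a factor polynomial in $H$, may need exponentially many episodes to improve by a constant factor.

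### 3.3 Technical Challenges and Sketch of Proofs

Suppose the estimates after step $h$ have $\ell_1$-error $\varepsilon'$. A greedy rollout can err only at a state with gap at most $2\varepsilon'$, and it loses at most $2\varepsilon'$ there. Such states are met with probability of order $\varepsilon'^{\alpha}$. Up to powers of $H$, the regression target therefore has a bias of root-mean-square size $\varepsilon'^{1+\alpha/2}$. Passing to $\ell_1$-error costs a factor $\sqrt s$, so with $n$ episodes

$$
\varepsilon_h\approx\frac s{\sqrt n}+\sqrt s\,\varepsilon_{h+1}^{1+\alpha/2}.\tag{2}
$$

The second term expands errors above $s^{-1/\alpha}$ and contracts errors below it. Iterating (2) over steps gives Theorem 1(a).

Below $s^{-1/\alpha}$, the greedy policy also leaves the optimal trajectory with probability $\mathcal O(1/s)$. As in Lee et al. (2025), it then inherits compatibility from $\pi^*$. So (2) can be iterated over epochs as well, which gives Theorem 2.

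The main difficulty is to show that (2) is tight at every step, for all learners. The features must cover the hidden parameter, yet the returns must not reveal it. We cover the hidden directions only at rare states. The optimal value of such a state depends on the parameter, but only through a reward that the learner is very unlikely to find. The margin condition allows these states a probability of order $\varepsilon_{h+1}^\alpha$. Coverage then requires $s\,\varepsilon_{h+1}^{\alpha}(\varepsilon_{h+1}/\varepsilon_h)^2\gtrsim1$, which is the same relation as (2).

## 4 Conclusion

Margin and compatibility conditions can replace Bellman completeness in sparse RL. One recursion determines the sample complexity, the regret, and the quality required of a warm start.

The results have three limits. The algorithm is tuned with the problem constants, as is that of Lee et al. The lower bounds use $d$ much larger than $s$, so they do not settle the exponent when $s=d$. Finally, we have not optimized the powers of $H$.

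# Appendix

## A Upper Bounds for FS-RLasso

The *error* of $\hat\beta_h$ means $\|\hat\beta_h-\beta_h^*\|_1$. Let $D(\pi)$ be the probability that $\pi$ takes an action other than $\pi^*(x_h)$ at some step. We often couple two policies so that their trajectories agree until their actions first differ. Lemmas 1–4 are stated and proved in Appendix C.

### A.1 Proposition 1

All upper bounds rest on the following guarantee for one regression.

**Proposition 1.** *Suppose Assumption 1 holds. Fix $h\in[H]$ and $\varepsilon,\varepsilon',\phi\in(0,1]$. Let $\pi$ be a Markov policy with $\phi^2(\Sigma_h^\pi,S_h)\ge\phi^2$. Let $\hat\pi$ be greedy for fixed estimates whose errors at steps $k>h$ are at most $\varepsilon'$. Put*

$$
W=\mathbb P^{\pi\circ_h\pi^*}\Big(\min_{k>h}\Delta(x_k)\le2\varepsilon'\Big),
$$

*with $W=0$ if $h=H$, and assume*

$$
2^{14}H^2s\,\varepsilon'^2\,W\le\phi^2\varepsilon^2.\tag{3}
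$$

*On $n=n(\varepsilon,\phi)$ episodes of $\pi\circ_h\hat\pi$, the estimate $\mathrm{Fit}(h,\varepsilon,\phi)$ has error at most $\varepsilon$ with probability at least $1-5d^2e^{-\ell}$.*

Note that if $W\le(2\varepsilon'/\Delta_*)^\alpha$, then (3) follows from $\kappa(\phi)\varepsilon'^{2+\alpha}\le\varepsilon^2$.

*Proof.* We adapt the standard Lasso argument (Bühlmann and van de Geer, 2011). Write $S=S_h$, $\beta^*=\beta_h^*$ and $\lambda=\phi^2\varepsilon/(48s)$. Let $X\in\mathbb R^{n\times d}$ be the design matrix, and let $\|y\|_n^2=\|y\|_2^2/n$.

The vector of returns is $X\beta^*-b+\zeta$, where $b_i=(Q^*-Q^{\hat\pi})(x_h^i,a_h^i)$. Given $(x_h^i,a_h^i)$, the noise $\zeta_i$ is centered and $\sigma$-sub-Gaussian. By Lemma 1, $0\le b_i\le2H\varepsilon'w_i$, where $w_i\in[0,1]$ and $\mathbb Ew_i=W$. Hence $b_i\le2H$, and (3) gives

$$
\mathbb Eb_i^2\le4H^2\varepsilon'^2W\le\frac{\phi^2\varepsilon^2}{4096s}.
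$$

We use three events.

1. Every entry of $X^\top X/n-\Sigma_h^\pi$ is at most $\phi^2/(32s)$ in absolute value. By Hoeffding's inequality and $n\ge2048s^2\ell/\phi^4$, this fails with probability at most $2d^2e^{-\ell}$.

2. $\|X^\top\zeta/n\|_\infty\le\lambda/6$. Since $n\ge2\cdot288^2\sigma^2s^2\ell/(\phi^4\varepsilon^2)$, this fails with probability at most $2de^{-\ell}$.

3. $\|b\|_n^2\le2\mathbb Eb_1^2+4H^2\ell/n\le\phi^2\varepsilon^2/(576s)$. For $U\in[0,1]$ we have $\mathbb Ee^U\le e^{2\mathbb EU}$. Applying this to $b_i^2/(4H^2)$ and using Markov's inequality shows that the first inequality fails with probability at most $e^{-\ell}$.

Assume all three hold, and put $v=\hat\beta-\beta^*$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives

$$
\|Xv+b\|_n^2\le\|b\|_n^2+\tfrac\lambda3\|v\|_1+\lambda\big(\|v_S\|_1-\|v_{S^c}\|_1\big).
$$

Since $\|Xv+b\|_n^2\ge\frac12\|Xv\|_n^2-\|b\|_n^2$, we obtain

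$$
\tfrac12\|Xv\|_n^2+\tfrac{2\lambda}3\|v_{S^c}\|_1\le2\|b\|_n^2+\tfrac{4\lambda}3\|v_S\|_1 .
$$

If $\|v_{S^c}\|_1>3\|v_S\|_1$, this yields $\|v_{S^c}\|_1\le9\|b\|_n^2/\lambda\le3\varepsilon/4$. Hence $\|v\|_1\le\frac43\|v_{S^c}\|_1\le\varepsilon$.

Otherwise, let $u=\|v_S\|_1$, so that $\|v\|_1\le4u$. Compatibility and the first event give

$$
\|Xv\|_n^2\ge\frac{\phi^2u^2}s-\frac{\phi^2}{32s}\cdot16u^2=\frac{\phi^2u^2}{2s}.
$$

It follows that $u^2\le\varepsilon^2/72+\varepsilon u/9$. This forces $u\le\varepsilon/4$, and again $\|v\|_1\le\varepsilon$. ∎

Epoch $m$ has at least $4^{m-1}$ episodes, so at most $H(2+\log T)$ fits occur within $T$ episodes. Below we apply Proposition 1 to each fit, conditionally on the earlier batches and on the success of the earlier fits. By the choice of $\ell$, all fits succeed with probability at least $1-\delta$.

### A.2 Proof of Theorem 1(a)

We argue for general constants. Suppose the error at each step $k>h$ is at most $\varepsilon_k$. The sequence $(\varepsilon_k)$ is non-increasing, so these errors are all at most $\varepsilon_{h+1}$.

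Apply Proposition 1 with $\pi=\mu$, $\phi=\phi_0$, $\varepsilon'=\varepsilon_{h+1}$ and $\varepsilon=\varepsilon_h$. Assumption 2 bounds $W$, and $\kappa_0\varepsilon_{h+1}^{2+\alpha}\le\varepsilon_h^2$ by construction. For $h=H$, condition (3) is trivial. By backward induction, every $\hat\beta_h$ has error at most $\varepsilon_h\le\bar\varepsilon$.

By Lemma 3, the forced sampling stage uses at most

$$
H\,n(\varepsilon_H,\phi_0)\le\frac{2^{19}\sigma^2H^3s^2\ell}{\phi_0^4\,\bar\varepsilon^2}\max\{1,\kappa_0\bar\varepsilon^\alpha\}^{\gamma(\alpha,H)}\tag{4}
$$

episodes. By Lemma 1, its output satisfies $\mathrm{Sub}(\hat\pi)\le2H\bar\varepsilon(2\bar\varepsilon/\Delta_*)^\alpha$.

Now take the standard constants, $\delta=1/4$ and $\bar\varepsilon=(\eta/(2^{1+\alpha}H))^{1/(1+\alpha)}$. Then $\mathrm{Sub}(\hat\pi)\le\eta$. This stage makes only $H$ fits, so we may set $T=1$ in $\ell$. The bound (4) is then at most $C\,\mathcal N(\eta)\log(2d)$. ∎

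### A.3 Proof of Theorem 2

By (1), an episode has regret at most $2H$. Since $\gamma\le2/\alpha$ and $\bar\varepsilon^{-\alpha}=4\kappa_1$, the bound (4) shows that the forced sampling stage costs at most $I_0$. Define

$$
\bar p=\Big(\frac{2\bar\varepsilon}{\Delta_*}\Big)^\alpha=\frac{\phi_*^2}{2^{17}H^2s}.\tag{5}
$$

We show by induction that the estimates used in epoch $m$ have error at most $\varepsilon'=2^{1-m}\bar\varepsilon$. Section A.2 gives the case $m=1$.

Assume the claim for epoch $m$. By Lemma 1, $\hat\pi$ agrees with $\pi^*$ until the first state with gap at most $2\varepsilon'$. The same is true of each policy $\hat\pi\circ_h\pi^*$. By Assumption 2 with $h=0$, each of these policies meets such a state with probability at most $(2\varepsilon'/\Delta_*)^\alpha\le\bar p$. This has two consequences.

- We have $D(\hat\pi)\le\bar p$, so Lemma 2 gives $\phi^2(\Sigma_h^{\hat\pi},S_h)\ge\phi_1^2$.
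- In Proposition 1 with $\pi=\hat\pi$, we have $W\le(2\varepsilon'/\Delta_*)^\alpha$.

Also $\kappa_1\varepsilon'^{2+\alpha}\le(\varepsilon'/2)^2$, because $\varepsilon'\le\bar\varepsilon$. Proposition 1 shows that all new estimates have error at most $\varepsilon'/2$. This completes the induction.

Epoch $m$ has $\lceil A/(4\varepsilon'^2)\rceil\le A/(2\varepsilon'^2)$ episodes. The first $m$ epochs together have at most $A/\varepsilon'^2$. Hence the $t$-th episode of the greedy stage uses estimates with error at most $\min\{1,\sqrt{A/t}\}$. By Lemma 1, the regret of this stage is at most

$$
2H\Big(\frac2{\Delta_*}\Big)^\alpha\sum_{t=1}^T\min\big\{1,(A/t)^{\frac{1+\alpha}2}\big\}\le I_T .
$$

The last step compares the sum with an integral. ∎

### A.4 Proof of Theorem 4(a)

By (5), the hypothesis says that $\mathrm{Sub}(\mu)\le2\bar\varepsilon\bar p$. Couple $\mu$ with $\pi^*$ and consider the state where their actions first differ. That state lies on the optimal trajectory. So the probability that it exists and has gap at most $2\bar\varepsilon$ is at most $\bar p$. By (1), the probability that it exists and has a larger gap is at most $\mathrm{Sub}(\mu)/(2\bar\varepsilon)\le\bar p$.

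Thus $D(\mu)\le2\bar p$, and Lemma 2 gives Assumption 3 with $\phi_0=\phi_1$. Then $\kappa_0\bar\varepsilon^\alpha=1/4$, so the algorithm sets $\varepsilon_h=\bar\varepsilon$ for all $h$.

In Proposition 1 with $\pi=\mu$ and $\varepsilon=\varepsilon'=\bar\varepsilon$, the coupling gives $W\le D(\mu)+\bar p\le3\bar p$. Condition (3) holds because $2^{14}H^2s\cdot3\bar p=\frac38\phi_*^2\le\phi_1^2$. So the forced sampling stage succeeds, and its length obeys (4). The analysis of the greedy stage used Assumption 2 only for $h=0$, and it applies unchanged. ∎

## B Lower Bounds

### B.1 The Hard Instances

Fix integers $G,L\ge1$ and $K\ge2$. The horizon consists of $G$ *stages* of $L$ steps each. Call the words in $\mathcal L=\{0,\dots,K-1\}^L$ *leaves*, and let $N=K^L$ and $d\ge Ns^2$. Choose scales $1\ge\varepsilon_1\ge\dots\ge\varepsilon_G>0$ such that

$$
\kappa'\varepsilon_{g+1}^{2+\alpha}\ge\varepsilon_g^2\quad\text{for } g<G,
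\qquad\text{where }\kappa'=\frac{s}{4G(2L)^\alpha}.\tag{6}
$$

Put $p_g=(\varepsilon_g/(2L))^\alpha/(2G)$, so that $\sum_gp_g\le1/2$.

**Parameters.** For each stage $g$, fix disjoint blocks $B_{g,i}\subseteq[d]$ indexed by $i\in\mathcal L$. They have size $s$ if $g<G$ and size $s^2$ if $g=G$. An instance is indexed by a leaf $j$ and a set $S\subseteq B_{G,j}$ of size $s$. At every step $h$ of stage $g$, set

$$
\beta_h^*=\frac{\varepsilon_g}s\mathbf 1_{B_{g,j}}\quad(g<G),
\qquad
\beta_h^*=\frac{\varepsilon_G}s\mathbf 1_S\quad(g=G).
$$

For $f\in[-1,1]^{\mathcal L}$, let $\Psi_g(f)=\sum_if_i\mathbf 1_{B_{g,i}}$. Throughout stage $g$,

$$
\Psi_g(f)^\top\beta_h^*=\varepsilon_gf_j .\tag{7}
$$

Let $P_g$ be the orthogonal projection onto the span of the vectors $\mathbf 1_{B_{g,i}}$. For $z\in\{\pm1\}^{\mathcal L}$ and leaves $i,a$, define

$$
\rho_i(z,a)=
\begin{cases}
1&\text{if }a=i\text{ and }z_i=1,\\
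\frac12\big(1-\|a\|_0/L\big)&\text{otherwise,}
\end{cases}
$$

where $\|a\|_0$ counts the nonzero digits of $a$.

**Dynamics.** Each episode has a type $\tau$, which equals $g\in[G]$ with probability $p_g$ and equals $\infty$ otherwise. The state records the step, the type, the current vector $\xi$ or $z$, and the digits chosen so far. Stage $g$ takes one of five forms. Only a search offers more than one action, and a reward is paid only at the last step of a stage.

1. *Filler*, if $g<G$ and $g\le\tau-2$. Draw a fresh uniform $\xi\in\{\pm1\}^d$. The feature is $(I-P_g)\xi/2$, and the reward is $0$.

2. *Announcement*, if $g=\tau-1$. Draw a fresh uniform $z\in\{\pm1\}^{\mathcal L}$. The feature is $\Psi_g\big(\frac{\varepsilon_{g+1}}{4\varepsilon_g}z\big)$, and the reward is $-3\varepsilon_{g+1}/4$.

3. *Search*, if $g=\tau$. Keep the announced $z$, or take $z\equiv1$ if $\tau=1$. The learner spells a leaf $a$, one digit per step, and receives $\varepsilon_g\rho_j(z,a)$. The action that produces the prefix $y$ has feature $\Psi_g(f)$, where $f_i=\max\{\rho_i(z,a):a\text{ extends }y\}$.

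4. *Idle*, if $g>\tau$. The feature and the reward are $0$.

5. *Measurement*, if $g=G$ and $\tau=\infty$. Draw a fresh uniform $\xi\in\{\pm1\}^d$. The feature is $\xi$, and the reward is $\frac{\varepsilon_G}s\xi^\top\mathbf 1_S$ plus independent standard Gaussian noise.

Neither the features nor the transitions depend on $(j,S)$. We let $\mu$ always choose the digit $0$. To reach a horizon $H>GL$, we *pad* the episode with steps that have one action, no reward, a fresh uniform feature in $\{\pm1\}^d$, and $\beta_h^*=0$.

**Proposition 2.** *Every instance satisfies Assumptions 1–4 with the standard constants. Moreover, every policy $\pi$ has $\Sigma_h^\pi\succeq I/8$ and $\mathbb P^\pi(\min_k\Delta(x_k)\le u)\le u^\alpha$.*

*Proof.* **Realizability.** Idle, measurement and padding states are immediate. In a search, the optimal value of producing the prefix $y$ is $\varepsilon_g\max\{\rho_j(z,a):a\text{ extends }y\}$. This agrees with (7).

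The optimal value at the start of a search in stage $g+1$ is $\varepsilon_{g+1}(3+z_j)/4$. So the preceding announcement has $Q^*=\varepsilon_{g+1}z_j/4$, which again agrees with (7).

A filler has $Q^*=0$, because all later draws of $z$ and $\xi$ have mean zero. Its feature is orthogonal to $\beta_h^*$, because $P_g\beta_h^*=\beta_h^*$.

**Boundedness.** All features lie in $[-1,1]^d$, and $\|\beta_h^*\|_1\le1$. Given the type, a return is a variable in $[-1,1]$, possibly plus an independent standard Gaussian. After centering, it is $\sqrt2$-sub-Gaussian.

**Margin.** Consider a search state in stage $g$. If $z_j=1$ and $j$ extends the current prefix, the gap is at least $\varepsilon_g/2$. Otherwise the digit $0$ is best, with gap $\varepsilon_g/(2L)$. All other states have infinite gap. Hence

$$
\mathbb P^\pi\Big(\min_k\Delta(x_k)\le u\Big)\le\sum_{g:\ \varepsilon_g/(2L)\le u}p_g\le u^\alpha .
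$$

**Coverage.** The type is $\infty$ with probability at least $1/2$. So $\Sigma_h^\pi\succeq I/2$ in stage $G$, and $\Sigma_h^\pi=I$ in the padding. In a stage $g<G$, the types $\infty$ and $g+1$ give

$$
\Sigma_h^\pi\succeq\frac18(I-P_g)+p_{g+1}\Big(\frac{\varepsilon_{g+1}}{4\varepsilon_g}\Big)^2sP_g\succeq\frac18I .
$$

The last inequality is (6). ∎

### B.2 The Hidden Leaf Cannot Be Found

Let $\pi[j]$ be the probability that $\pi$ spells $j$ in an episode of type $1$. In such an episode, every other leaf loses at least $\varepsilon_1/2$. Therefore

$$
\mathrm{Sub}(\pi)\ge\tfrac12p_1\varepsilon_1(1-\pi[j]).\tag{8}
$$

**Proposition 3.** *Let $n\le s^2/(20\varepsilon_G^2)$ and $N\ge4(n+1)$. Draw $(j,S)$ uniformly. Any policy $\hat\pi$ chosen after $n$ episodes satisfies $\mathbb E\,\hat\pi[j]\le1/2$.*

*Proof.* After the $n$ episodes, run $\hat\pi$ for one more episode of type $1$. Let $E_j$ be the event that $j$ is spelled in at least one of these $n+1$ episodes. It suffices to bound the average of $\mathbb P_{j,S}(E_j)$ by $1/2$.

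Let $\mathbb P'_{j,S}$ be the law obtained by always paying the search reward $\frac{\varepsilon_g}2(1-\|a\|_0/L)$. This changes nothing until $j$ has been spelled, so $\mathbb P_{j,S}(E_j)=\mathbb P'_{j,S}(E_j)$.

Let $\mathbb P_0$ be the law obtained by also replacing the measurement rewards with pure noise. It does not depend on $(j,S)$. Each episode spells at most one leaf, so

$$
\frac1N\sum_j\mathbb P_0(E_j)\le\frac{n+1}N\le\frac14 .
$$

Draw $n$ measurement pairs (feature and reward) in advance, and use the $t$-th pair if episode $t$ has type $\infty$. Under $\mathbb P'_{j,S}$ and under $\mathbb P_0$, the interaction is the same randomized function of these pairs. Lemma 4 therefore gives $\mathbb E_S\,\mathbb P'_{j,S}(E_j)\le\mathbb P_0(E_j)+1/4$ for each $j$. Averaging over $j$ completes the proof. ∎

### B.3 Proof of Theorem 1(b)

Take $L=1$ and $\varepsilon_1=(2^{\alpha+4}H\eta)^{1/(1+\alpha)}$, which is at most $1$ for small $\eta$. For any $G\le H$ we then have $\eta\le p_1\varepsilon_1/8$. Put $\bar\kappa=s/(2^{\alpha+2}H)$.

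- If $\bar\kappa\varepsilon_1^\alpha\ge1$, take $G=H$, so that $\kappa'=\bar\kappa$. Define the scales by equality in (6). They are non-increasing by Lemma 3.
- Otherwise take $G=1$ and pad the horizon to $H$.

In both cases Lemma 3 gives

$$
M:=\frac{s^2}{20\varepsilon_G^2}=\frac{s^2}{20\varepsilon_1^2}\max\{1,\bar\kappa\varepsilon_1^\alpha\}^{\gamma(\alpha,H)} .
$$

The ratio $M/\mathcal N(\eta)$ lies between two positive constants that depend only on $(\alpha,H)$. Use $N=4(\lfloor M\rfloor+1)$ actions, which the conditions on $K$ and $d$ permit.

Suppose a learner uses at most $M$ episodes and achieves $\mathrm{Sub}\le\eta$ with probability $3/4$ on every instance. On that event, (8) gives $\hat\pi[j]\ge3/4$. Hence $\mathbb E\,\hat\pi[j]\ge9/16$, contradicting Proposition 3. So $N^*(\eta)>M$. ∎

### B.4 Proof of Theorem 3

Take $K=2$ and $L=\lceil\log_24T\rceil$, so that $4T\le N<8T$. Pad the horizon as needed. The policy $\pi_t$ is chosen after $t-1$ episodes. By Proposition 3 and (8), for any admissible scales some instance has

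$$
\mathbb ER(T)\ge\frac{\varepsilon_1^{1+\alpha}}{8G(2L)^\alpha}\min\Big\{T,\frac{s^2}{20\varepsilon_G^2}\Big\}.\tag{9}
$$

**The term that depends on $T$.** Take $G=1$ and $\varepsilon_1=\min\{1,s/\sqrt{20T}\}$. Then (9) is at least

$$
c_\alpha L^{-\alpha}\min\{T,\ s^{1+\alpha}T^{(1-\alpha)/2}\}.
$$

**The term $s^{2+2/\alpha}$.** Take $G=H_0/L$ and $\varepsilon_1=1$, and write $q=2/(2+\alpha)$. Then $q^{G-1}\le1/\log3s$ and $\gamma(\alpha,G)=\frac2\alpha(1-q^{G-1})$.

If $\kappa'\ge1$, define the scales by equality in (6). Since $\kappa'\le s$, we have $\kappa'^{\,q^{G-1}}\le3$. Lemma 3 gives $\varepsilon_G^{-2}\ge(\kappa'/3)^{2/\alpha}$, and so

$$
\mathbb ER(T)\ge\frac1{8G(2L)^\alpha}\min\Big\{T,\frac{s^2(\kappa'/3)^{2/\alpha}}{20}\Big\}
\ge\frac{c_\alpha\min\{T,s^{2+2/\alpha}\}}{G^{1+2/\alpha}L^{2+\alpha}} .
$$

If $\kappa'<1$, then (9) with a single stage and $\varepsilon_1=1$ gives a bound at least as large.

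Taking the larger of the bounds for the two terms proves the theorem. ∎

### B.5 Proof of Theorem 4(b)

Take $K=G=2$, $L=H/2$ and $\varepsilon_1=\varepsilon_2=\varepsilon:=H(8/s)^{1/\alpha}\le1$. Then $p_1=p_2=p:=2/s$ and $\eta_1=2p\varepsilon$. We modify the second stage in three ways.

- Its blocks have size $s$, and $S=B_{2,j}$. So $d\ge Ns$ suffices.
- The measurement is replaced by a filler.
- If an episode of type $1$ spells $j$, its second stage is not idle. It draws a fresh uniform $z$, has feature $\Psi_2(z/4)$, and pays $\varepsilon z_j/4$.

The new states are realizable by (7). Their reward has mean zero, so all other optimal values and gaps are unchanged. Every return lies in an interval of length at most $2$. Hence Assumptions 1 and 2 hold as in Proposition 2.

Under $\pi^*$, each stage $g$ is a filler with probability at least $1/2$, and has feature $\Psi_g(z/4)$ with probability $p$. Thus

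$$
\Sigma_h^{\pi^*}\succeq\frac18(I-P_g)+\frac{ps}{16}P_g=\frac18I,
$$

which is Assumption 4. A policy loses at most $\varepsilon$ in each of the two finite types, so $\mathrm{Sub}\le\eta_1$ for every policy.

Until $j$ is spelled, the interaction coincides with one that does not depend on $j$. The counting argument in Proposition 3 therefore gives $\mathbb E\,\pi_t[j]\le t/N\le1/2$ for uniform $j$ and $t\le2^{H/2-1}$. By (8), each such episode has expected regret at least $p\varepsilon/4=\eta_1/8$. Summing over $t$ and choosing the worst $j$ proves the claim. ∎

## C Technical Lemmas for Appendices A and B

### C.1 Guarantees of Greedy Rollouts

**Lemma 1.** *Suppose Assumption 1 holds, and the estimates at all steps $k>h$ have error at most $\varepsilon$. At these steps, $\hat\pi(x)=\pi^*(x)$ whenever $\Delta(x)>2\varepsilon$. For $x\in\mathcal X_h$,*

$$
0\le Q^*(x,a)-Q^{\hat\pi}(x,a)\le2H\varepsilon\,w(x,a),
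$$

*where $w(x,a)$ is the probability of later meeting a gap at most $2\varepsilon$ when following $\pi^*$ after $(x,a)$. For $h=0$,*

$$
\mathrm{Sub}(\hat\pi)\le2H\varepsilon\,\mathbb P^{\pi^*}\Big(\min_k\Delta(x_k)\le2\varepsilon\Big).
$$

*Proof.* By Hölder's inequality, every estimated action value is within $\varepsilon$ of $Q^*$. So the greedy action satisfies $V^*(x)-Q^*(x,\hat\pi(x))\le2\varepsilon$. This proves the first claim.

As in (1), $Q^*-Q^{\hat\pi}$ is the expected sum of these losses over the remaining steps. The sum is at most $2H\varepsilon$, and it vanishes unless a gap at most $2\varepsilon$ is met. The policies $\hat\pi$ and $\pi^*$ agree until that happens, so this event has the same probability under both. The same argument applies to $h=0$. ∎

### C.2 Stability of the Compatibility Constant

The next lemma is a population form of an argument of Lee et al. (2025).

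**Lemma 2.** *Under Assumptions 1 and 4, every policy satisfies $\phi^2(\Sigma_h^\pi,S_h)\ge\phi_*^2-16sD(\pi)$.*

*Proof.* If $\|v_{S_h^c}\|_1\le3\|v_{S_h}\|_1$, then $0\le(\psi^\top v)^2\le16\|v_{S_h}\|_1^2$ for every feature $\psi$. The coupled trajectories of $\pi$ and $\pi^*$ differ with probability at most $D(\pi)$. Hence

$$
v^\top\Sigma_h^\pi v\ge v^\top\Sigma_h^{\pi^*}v-16D(\pi)\|v_{S_h}\|_1^2 .
$$

Multiplying by $s/\|v_{S_h}\|_1^2$ gives the claim. ∎

### C.3 Solution of the Recursion

**Lemma 3.** *Let $\kappa,\varepsilon_1>0$ and $\varepsilon_{h+1}=\min\{\varepsilon_h,(\varepsilon_h^2/\kappa)^{1/(2+\alpha)}\}$. Then*

$$
\varepsilon_H^{-2}=\varepsilon_1^{-2}\max\{1,\kappa\varepsilon_1^\alpha\}^{\gamma(\alpha,H)}.
$$

*If $\kappa\varepsilon_1^\alpha\ge1$, the second term attains the minimum at every step.*

*Proof.* Put $y_h=\kappa\varepsilon_h^\alpha$ and $q=2/(2+\alpha)$. The second term in the minimum equals $\varepsilon_hy_h^{-q/2}$. If $y_1<1$, the sequence is constant.

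If $y_h\ge1$, then $\varepsilon_{h+1}^{-2}=\varepsilon_h^{-2}y_h^q$ and $y_{h+1}=y_h^q\ge1$. So when $y_1\ge1$, we have $y_h=y_1^{q^{h-1}}$ for all $h$. Multiplying over $h=1,\dots,H-1$ gives the formula. ∎

### C.4 Indistinguishability of the Measurements

**Lemma 4.** *Let $\varepsilon\in(0,1]$ and $n\le s^2/(20\varepsilon^2)$. Let $S$ be a uniform $s$-subset of a fixed set of $s^2$ coordinates, and put $\beta=\frac\varepsilon s\mathbf 1_S$. Given $S$, draw $n$ independent pairs $(\xi,\ \xi^\top\beta+\zeta)$, where $\xi$ is uniform on $\{\pm1\}^d$ and $\zeta$ is an independent standard Gaussian. The law of the sample, averaged over $S$, is within total variation distance $1/4$ of its law when $\beta=0$.*

*Proof.* Let $(S',\beta')$ be an independent copy of $(S,\beta)$, and put $U=\xi^\top\beta$ and $U'=\xi^\top\beta'$. Integrating the product of two Gaussian likelihood ratios gives

$$
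1+\chi^2=\mathbb E_{S,S'}\big(\mathbb E_\xi e^{UU'}\big)^n .
$$

We have $|UU'|\le1$ and $\mathbb E_\xi UU'=\varepsilon^2|S\cap S'|/s^2$. By Cauchy–Schwarz and the fourth-moment bound for Rademacher sums, $\mathbb E_\xi(UU')^2\le3\|\beta\|_2^4\le3\varepsilon^2/s^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$
1+\chi^2\le\mathbb E\exp\Big(\frac{|S\cap S'|+3}{20}\Big).
$$

For $t\ge0$ and fixed $S$,

$$
\mathbb E(1+t)^{|S\cap S'|}=\sum_{J\subseteq S}t^{|J|}\,\mathbb P(J\subseteq S')\le(1+t/s)^s\le e^t .
$$

Taking $t=e^{1/20}-1$ gives $1+\chi^2\le\exp(3/20+e^{1/20}-1)<5/4$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac14$. ∎
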